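\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SH}{\mathcal{CDSH}}
\newcommand{\SHr}{\mathcal{CDSH}^{\delta,\omega,\nu}}
\newcommand{\SHs}{\mathcal{CDSH}_*^{\delta,\omega,\nu}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Detection by a Subsampled Shearlet System in Noisy Digital Images: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that $O(n^2)$ digitized shearlets suffice to detect shearlet features above the level $\sqrt{2\log(n^2)}$ in a noisy $n\times n$ image. This is the main theorem of Petersen (2015), with two corrections. We show by counterexamples that neither correction can be dropped. The proof needs no smoothness of the generator.
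\end{abstract}

\section{Introduction}

Shearlets are a standard tool for locating edges in images. Their continuous transform identifies the position and direction of a jump \cite{GL,GLL}, also for compactly supported generators \cite{KP}. On a digital image one observes
\[
 x(i)=\xi(i)+z(i),\qquad i\in I_n:=\{1,\dots,n\}^2,
\]
with independent $z(i)\sim\mathcal N(0,1)$, and has to decide whether a signal $\xi$ is present.

Arias-Castro, Donoho and Huo \cite{ADH} treated such problems by replacing a large family of templates with a small $\epsilon$-net. Their method was refined for rectangles in \cite{SA}, and for translates and dilates of a smooth pattern in a continuum model in \cite{Sh}. Petersen \cite{P} applied it to a digital shearlet system with $O(n^4)$ elements. His main result \cite[Theorem 3.6]{P} asserts, for a Lipschitz generator, that an explicit grid of $O(n^2\log n)$ shearlets detects any sequence of signals with a sufficiently large coefficient in the full system.

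As printed, this assertion is false, for two independent reasons. First, the norm of the signal has to be controlled by the coefficient to be detected. Second, rounding the horizontal translations to whole pixels destroys the net at the finest scale. We therefore add a bound on the norm and leave these translations unrounded. With these corrections, and the conventions of Subsections \ref{sec:setup} and \ref{sec:net}, Theorem \ref{thm:main} proves the result for every generator in $L^2(\R^2)$, with $O(n^2)$ elements. It also covers the rounded grid for all features wider than a fixed number of pixels.

The argument in \cite{P}, which is the only earlier one that we know of, compares two digital shearlets pixel by pixel through three Lipschitz estimates. It then compares the full and the subsampled test statistics through a second Gaussian maximum. We need neither step. Digitization is a contraction and affine changes of variables act unitarily, so the net property reduces to the fact that one affine map is close to the identity. The power of the test is then read off from a single coefficient.

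The ingredients are known. The union bound over a net comes from \cite{ADH}, and a single net element is used for the power in \cite[Proposition 8]{Sh}. Measuring the density of a grid inside the group is the viewpoint of coorbit theory \cite{FG}, developed for shearlets in \cite{DKST}.

We fix the setting in Subsection \ref{sec:setup}. The whole proof is contained in Subsections \ref{sec:net} and \ref{sec:main}. Section \ref{sec:limits}, which the proof does not use, gives the two counterexamples.

\section{Detection of Shearlet Features}

\subsection{Problem Setup}\label{sec:setup}

We measure lengths in pixels and fix a real generator $\psi\in L^2(\R^2)$. A parameter $\gamma=(a,s,t)$ describes a shearlet of \emph{width} $a$, height $b=\sqrt{an}$ and slope $\sigma=s/n$ through the affine map
\[
 \Phi_\gamma(p)=(t_1+ap_1+\sigma bp_2,\ t_2+bp_2).
\]
For an invertible affine map $\Phi$ let $U_\Phi F=|\det\Phi|^{-1/2}F\circ\Phi^{-1}$. These operators are unitary on $L^2(\R^2)$, and $U_{\Phi\Phi'}=U_\Phi U_{\Phi'}$. We put $\psi_\gamma=U_{\Phi_\gamma}\psi$ and digitize by
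\[
 DF(i)=2\int_{i+Q}F(y)\,dy,\qquad i\in I_n,\quad Q=[-\tfrac14,\tfrac14]^2.
\]
The cells $i+Q$ are disjoint and have area $1/4$, so $\|DF\|\le\|F\|$ by the Cauchy--Schwarz inequality.

The vectors displayed in \cite{P} are $D\psi_\gamma/(2\sqrt n)$, but they are used there as unit vectors. Since $D\psi_\gamma$ may vanish, for instance when $\psi_\gamma$ lies outside the image, a convention is needed. We fix any $\kappa\in(0,1]$, as small as desired, and set
\[
 g_\gamma=\frac{D\psi_\gamma}{\max\{\|D\psi_\gamma\|,\kappa\}}.
\]
Thus $\|g_\gamma\|\le1$, with equality whenever $\|D\psi_\gamma\|\ge\kappa$. As $g_\gamma$ is the projection of $D\psi_\gamma/\kappa$ onto the unit ball, and this projection does not increase distances,
\begin{equation}\label{eq:contraction}
 \kappa\|g_{\gamma'}-g_\gamma\|\le\|\psi_{\gamma'}-\psi_\gamma\|=\|U_E\psi-\psi\|,
 \qquad\text{where } E=\Phi_\gamma^{-1}\Phi_{\gamma'}.
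\end{equation}
The \emph{continuous digital shearlet system} $\SH$ consists of the $g_{a,s,t}$ with integers $1\le a\le n$, $|s|\le n/2$ and $t\in I_n$. Let $\tau_n=\sqrt{2\log(n^2)}$.

\begin{definition}[\cite{ADH,P}]
Signals $\xi^{(n)}$ have a \emph{detectable feature} $g^{(n)}\in\SH$ if, for some $\eta>0$ and all large $n$,
\begin{equation}\label{eq:feature}
 |\ip{\xi^{(n)}}{g^{(n)}}|\ge(1+\eta)\tau_n.
\end{equation}
The \emph{generalized likelihood ratio test} (GLRT) with a system $\mathcal G$ and threshold $\lambda_n$ rejects $H_0\colon x=z$ in favor of $H_1\colon x=\xi^{(n)}+z$ if $\max_{g\in\mathcal G}|\ip xg|>\lambda_n$. It is \emph{asymptotically powerful} if the sum of its two error probabilities tends to $0$, and \emph{asymptotically powerless} if this sum tends to $1$.
\end{definition}

\subsection{Subsampling the Shearlet System}\label{sec:net}

Let $\delta,\omega,\nu>0$ be independent of $n$, and let $a_k=2^{\delta k}$ and $b_k=\sqrt{a_kn}$. Petersen's system $\SHr$ has the parameters
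\[
 a=\lceil a_k\rceil,\qquad s=\lceil\omega b_kl\rceil,\qquad
 t_1=\lceil\nu a_kr_1\rceil,\qquad t_2=\lceil\nu b_kr_2\rceil,
\]
where $k,l,r_1,r_2$ are integers with
\[
 1\le a_k\le n,\qquad |l|\le\frac n{\omega b_k},\qquad
 0\le r_1\le\Big\lceil\frac n{\nu a_k}\Big\rceil,\qquad
 0\le r_2\le\Big\lceil\frac n{\nu b_k}\Big\rceil.
\]
Here we have rounded up the non-integer limits for $r_1,r_2$ in \cite{P}. We have also let $a_k$ run up to $n$, as $a$ does in $\SH$. (The printed range stops near $n/2$. With that range our proof applies to features of width $a\le n/2$.) We write $\SHs$ for the same system with $t_1=\nu a_kr_1$ left unrounded.

At scale $k$ there are $O(n/b_k)$ values of each of $l$ and $r_2$, and $O(n/a_k)$ values of $r_1$. Hence both systems have
\begin{equation}\label{eq:count}
 \sum_{k\ge0}O\Big(\frac{n^3}{a_kb_k^2}\Big)=\sum_{k\ge0}O\big(4^{-\delta k}n^2\big)=O(n^2)
\end{equation}
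elements. To approximate a given shearlet from this grid, we first slide it along its own direction to a row of the grid, and only then choose the horizontal position.

\begin{lemma}\label{lem:net}
For every $\epsilon>0$ there is $h=h(\psi,\kappa,\epsilon)>0$ with the following property. If $\delta,\omega,\nu\le h$ and $n\ge h^{-2}$, then every $g_{a,s,t}\in\SH$ is within distance $\epsilon$ of an element of $\SHs$. If $a\ge1/h$, it is also within distance $\epsilon$ of an element of $\SHr$.
\end{lemma}

\begin{proof}
We have $\|U_E\psi-\psi\|\to0$ as the affine map $E$ tends to the identity. This follows from dominated convergence for continuous, compactly supported $\psi$, and then from density for all $\psi\in L^2$. Choose $h\le1/2$ so that $\|U_E\psi-\psi\|\le\kappa\epsilon$ whenever all coefficients of $E$ are within $2h$ of those of the identity.

Given $\gamma=(a,s,t)$, take $k$ with $a_k\le a<2^\delta a_k$ and put $a'=\lceil a_k\rceil$. Then $\alpha:=a'/a$ lies in $[1-h,1]$. Since $b_k\le b$ and $1\le hb$, scale $k$ has a grid value $s'$ with $|s'-s|\le2hb$, and grid values $t_2'\le t_2$ and $t_2'\ge t_2$ with $|t_2'-t_2|\le2hb\le n$. The two corresponding numbers
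\[
 t_1^*=t_1+\sigma(t_2'-t_2)
\]
lie on opposite sides of $t_1$, at distance at most $n/2$. So one choice of $t_2'$ gives $t_1^*\in[0,n]$. For this choice there is an unrounded grid value $t_1'$ with $|t_1'-t_1^*|\le ha$. If $a\ge1/h$, the distance is still at most $2ha$ after rounding. For $\gamma'=(a',s',t')$, using $b^2=an$, we get
\[
 \Phi_\gamma^{-1}\Phi_{\gamma'}(p)=
 \Big(\alpha p_1+\sqrt\alpha\,\frac{s'-s}{b}\,p_2+\frac{t_1'-t_1^*}{a},\ \
 \sqrt\alpha\,p_2+\frac{t_2'-t_2}{b}\Big).
\]
All coefficients are within $2h$ of those of the identity, and \eqref{eq:contraction} gives $\|g_{\gamma'}-g_\gamma\|\le\epsilon$.
\end{proof}

\subsection{Detecting with the Subsampled System}\label{sec:main}

The only fact from probability that we need is the Gaussian tail bound
\begin{equation}\label{eq:tail}
 P\{|\ip zg|\ge\lambda\}\le e^{-\lambda^2/2},\qquad\text{for }\|g\|\le1,\ \lambda\ge0.
\end{equation}

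\begin{theorem}\label{thm:main}
Let $\psi\in L^2(\R^2)$, for instance a Lipschitz continuous shearlet, and let $\eta,K>0$. There is $h>0$ such that the following holds for all $\delta,\omega,\nu\in(0,h]$. Let $\xi^{(n)}$ have a detectable feature $g^{(n)}$ as in \eqref{eq:feature}, with
\begin{equation}\label{eq:energy}
 \|\xi^{(n)}\|\le K|\ip{\xi^{(n)}}{g^{(n)}}|.
\end{equation}
Then the GLRT with $\SHs$ is asymptotically powerful for any thresholds that satisfy
\[
 \sqrt{2\log(n^2\log n)}\le\lambda_n\le(1+\eta/2)\tau_n
\]
for large $n$. The same holds for $\SHr$ if the $g^{(n)}$ have width at least $1/h$.
\end{theorem}

\begin{proof}
Take $h$ from Lemma \ref{lem:net} with $\epsilon=\eta/(4K(1+\eta))$. Under $H_0$, by \eqref{eq:count} and \eqref{eq:tail}, the test rejects with probability $O(n^2e^{-\lambda_n^2/2})=O(1/\log n)$.

Under $H_1$, let $g'$ be an element of the subsampled system with $\|g'-g^{(n)}\|\le\epsilon$. Then
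\[
 |\ip{\xi^{(n)}}{g'}|\ge|\ip{\xi^{(n)}}{g^{(n)}}|-\epsilon\|\xi^{(n)}\|
 \ge(1-\epsilon K)(1+\eta)\tau_n=(1+3\eta/4)\tau_n.
\]
So the test can accept only if $|\ip z{g'}|\ge\eta\tau_n/4$. By \eqref{eq:tail} this has probability at most $n^{-\eta^2/8}$.
\end{proof}

The same proof gives three variants.
\begin{itemize}
\item If $\psi$ is supported in $[0,1]^2$ and we take $h\le1/6$, then $\psi_\gamma$ and $\psi_{\gamma'}$ are both supported in $\Phi_\gamma([-1,2]^2)$. The norm in \eqref{eq:energy} then needs to be taken only over the cells meeting this neighborhood of the feature. The rest of the image is arbitrary.
\item Replacing each element of $\SHs$ by a nearest element of $\SH$ gives a $2\epsilon$-net inside $\SH$. So the theorem also holds, at all widths, for a genuine subsystem with $O(n^2)$ elements.
\item The test may use all nonzero elements rescaled to norm exactly one. This preserves \eqref{eq:tail} and can only increase $|\ip{\xi^{(n)}}{g'}|$.
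\end{itemize}

\section{Limits of Subsampling}\label{sec:limits}

The statement in \cite{P} uses the rounded grid, and has neither condition \eqref{eq:energy} nor a lower bound on the width. We show that each omission makes it false. Throughout this section
\[
 \psi(p)=u(p_1)v(p_2),\qquad u(r)=\sin(2\pi r)\chi_{[0,1]}(r),\qquad v(r)=\max\{0,\min\{r,1-r\}\}.
\]
This is a Lipschitz continuous shearlet supported in $[0,1]^2$, admissible because $\int u=0$. We allow any thresholds with $\liminf\lambda_n/\tau_n\ge1$, which includes those of \cite{P} and of Theorem \ref{thm:main}. We write $A\lesssim B$ for $A=O(B)$.

\subsection{Signals of Large Norm}

The last display in the proof of \cite[Theorem 3.4]{P} bounds $|\ip{g-g'}{\xi}|$ by $\epsilon$, where the net only gives $\epsilon\|\xi\|$. The loss is real: a signal can respond to a kink of $\psi$ placed between the rows of the grid.

\begin{proposition}\label{prop:energy}
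There are signals with a detectable feature such that, for all $\delta,\omega,\nu>0$, the GLRTs with $\SHr$ and with $\SHs$ are asymptotically powerless.
\end{proposition}

\begin{proof}
Choose $f\in C_c^\infty(0,1)$ with $\int fu\ne0$ and $W\in C_c^\infty(0,2)$ with $W(1)\neq0$. Let $L=\lfloor n^{3/4}\rfloor$ and $\Xi(y)=f(y_1/n)W''(y_2/L)$, and let $\xi_0$ be the restriction of $\Xi$ to $I_n$. Constants in this proof may depend on $\delta,\omega,\nu,\kappa$.

We first pass to integrals. For $1\le a\le n$ and $|\sigma|\le1$, the function $\psi_\gamma$ is $O((ab)^{-1/2})$, has Lipschitz constant $O((ab)^{-1/2}/a)$, and its support meets $O(ab)$ pixels. The function $\Xi$ is bounded with Lipschitz constant $O(1/L)$. Comparing on each pixel, we obtain
\begin{equation}\label{eq:riemann}
 \big|\ip{\xi_0}{D\psi_\gamma}-\tfrac12\ip{\Xi}{\psi_\gamma}\big|\lesssim\sqrt{ab}\,(1/a+1/L)\lesssim n^{1/4}.
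\end{equation}
With $V(y_2)=v((y_2-t_2)/b)$ we have
\begin{align*}
 \ip{\Xi}{\psi_\gamma}&=(ab)^{-1/2}\int W''(y_2/L)H(y_2)V(y_2)\,dy_2,\\
 H(y_2)&:=a\int_0^1f\Big(\frac{t_1+\sigma(y_2-t_2)+ar}{n}\Big)u(r)\,dr.
\end{align*}
Since $\int u=0$, the derivatives of $H$ satisfy $|H^{(j)}|\lesssim a^2/n^{j+1}$ for $j=0,1,2$.

For $\gamma=(n,0,(1,L))$, the function $H$ is a constant of order $n$, and $V(y_2)=\max\{y_2-L,0\}/n$ on $(0,2L)$. Thus $|\ip{\Xi}{\psi_\gamma}|=|H\,W(1)|L^2/n^2\gtrsim n^{1/2}$.

Now let $\gamma$ belong to either grid. If $b\le4L/\min\{\nu,1\}$, then $a\lesssim n^{1/2}$ and
\[
 |\ip{\Xi}{\psi_\gamma}|\lesssim(ab)^{-1/2}\,b\,a^2/n\lesssim n^{1/8}.
\]
Otherwise none of the kinks $t_2$, $t_2+b/2$, $t_2+b$ of $V$ lies in $(0,2L)$, because $t_2=0$ or $t_2\ge\nu b/2$. Then $|(HV)''|\lesssim a^2/(n^2b)$ on this interval, and two integrations by parts give
\[
 |\ip{\Xi}{\psi_\gamma}|\lesssim(a/b)^{3/2}L^3/n^2\le n^{1/4}.
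\]

Put $\xi^{(n)}=n^{-3/8}\xi_0$. By \eqref{eq:riemann}, this signal has a coefficient $\gtrsim n^{1/8}$ in $\SH$, while all its subsampled coefficients are $O(n^{-1/8})$. The test therefore decides differently on $z$ and on $\xi^{(n)}+z$ only if one of the $O(n^2)$ numbers $|\ip zg|$ is within $O(n^{-1/8})$ of $\lambda_n$. In that range, a centered normal variable of variance at most one has density at most $n^{-2+o(1)}$. So this event has probability at most $n^{-1/8+o(1)}$.
\end{proof}

The example does not depend on our normalization. For the vectors displayed in \cite{P}, multiply the signal by $\sqrt n$. Suppose instead that all nonzero elements are scaled to norm one, and fix a large $a_0$. Elements with $a\le a_0$ have $O(\sqrt n)$ nonzero entries, so $|\ip{\xi_0}g|\lesssim n^{1/4}$ still holds. Elements with $a>a_0$ that meet the support of $\xi_0$ keep a fixed portion of their $L^2$ norm inside the image, since $t_2\ge0$, that support has distance $\gtrsim n$ from the other three sides, and $\psi$ vanishes on no open subset of $[0,1]^2$. For these, comparison on each pixel gives $\|D\psi_\gamma\|\gtrsim1$, so the bounds above are unchanged.

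\subsection{Features at the Finest Scale}

The estimate of $I_3$ in \cite[Lemma 3.5]{P} treats $s/\sqrt{an}$ as bounded, although it can be of order $\sqrt n$. We avoided this term by aiming at $t_1^*$ instead of $t_1$. But $t_1^*$ need not be near an integer, and the rounded grid can miss it by half a pixel.

\begin{proposition}
If $\kappa$ is small enough, there are $\eta>0$ and unit vectors $g^{(n)}\in\SH$, for large $n$, such that no choice of $\delta,\omega,\nu>0$ makes the GLRT with $\SHr$ asymptotically powerful for $\xi^{(n)}=(1+\eta)\tau_ng^{(n)}$. These signals satisfy \eqref{eq:feature} and \eqref{eq:energy} with $K=1$.
\end{proposition}

\begin{proof}
Only even $n$ will matter. For odd $n$ take any unit element, such as $g_{n,0,(1,1)}$. For even $n$ let $g^{(n)}=g_{\gamma_0}$ with $\gamma_0=(1,n/2,(n/2,1))$.

\emph{Step 1: $g^{(n)}$ is concentrated on the odd rows.} On each cell the argument of $u$ stays within $3/8$ of its central value. In odd rows the central values are integers, and the cells with central value $0$ give $\|D\psi_{\gamma_0}\|\gtrsim1$. Hence $\|g^{(n)}\|=1$ for small $\kappa$. In an even row only the cell with central value $1/2$ contributes. There the factor $u$ has integral zero by symmetry, and the factor $v$ varies by $O(n^{-1/2})$. So $g^{(n)}$ has norm $o(1)$ on the even rows.

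\emph{Step 2: competitors.} Let $g=g_{a,s,t}\in\SHr$. Its entries are $O(a^{-3/4}n^{-1/4})$. The vector $g^{(n)}$ occupies $O(\sqrt n)$ rows, with at most two pixels in each, and it overlaps $g$ in $O(a/|\sigma-\frac12|)$ rows. Therefore
\[
 |\ip g{g^{(n)}}|\lesssim a^{-3/4}\min\Big\{1,\frac{a}{\sqrt n\,|\sigma-\frac12|}\Big\},
\]
and the product vanishes if $t_2>2\sqrt n$. Call $g$ \emph{close} if $|\ip g{g^{(n)}}|>1/10$. By this bound, and since the supports must meet, a close element satisfies
\[
 a\le C,\qquad|\sigma-\tfrac12|\le C/\sqrt n,\qquad t_2\le2\sqrt n,\qquad|t_1-(n+t_2)/2|\le C,
\]
where $C\ge1$ depends only on $\kappa$. For fixed $\delta,\omega,\nu$ there are thus $O(1)$ close elements.

Suppose that $g$ is close and $t_2$ is even. With $c=1/(64C)$, consider the pixels $i=t+(m,2m)$ for $c\sqrt n\le m\le2c\sqrt n$, which lie in even rows. At the point $i+q$, $q\in Q$, the argument of $u$ is
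\[
 \big(m(1-2\sigma)+q_1-\sigma q_2\big)/a,\qquad\text{where }|m(1-2\sigma)|\le1/16.
\]
For large $n$ it is at most $15/32$ on the whole cell, and at least $1/(16C)$ where $q_1\ge1/8$ and $q_2\le0$. The factor $v$ is bounded below on these cells. Hence $g(i)\gtrsim n^{-1/4}$, and the norm of $g$ on the even rows is bounded below. By Step 1, $|\ip g{g^{(n)}}|\le\rho$ for large $n$, where $\rho<1$ depends only on $\kappa$. Fix $\eta\in(0,1/10]$ with $(1+\eta)\rho<1$.

\emph{Step 3: choice of $n$.} Fix $\delta,\omega,\nu$. The positive grid values $t_2\le2\sqrt n$ have the form $\lceil\theta\sqrt n\rceil$, where $\theta=\nu\sqrt{a_k}\,r_2$ ranges over a finite subset of $(0,2]$ independent of $n$. By Dirichlet's theorem on simultaneous approximation, there are arbitrarily large $X$ such that each $\theta X$ is within $\theta/8$ of an even integer. Choose even $n$ with $\sqrt n=X-\frac14+o(1)$. Then each $\theta\sqrt n$ lies below that even integer by less than one. So for infinitely many even $n$, all close elements have even $t_2$.

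\emph{Step 4: the test.} Consider $H_1$ along these $n$. The $O(1)$ close coefficients have means of modulus at most $(1+\eta)\rho\tau_n$, so they cause rejection with probability $o(1)$. There are $\sum_kO(n^2/(a_kb_k))=O(n^{3/2})$ other elements with $t_2\le2\sqrt n$. Their means have modulus at most $0.11\tau_n$, so by \eqref{eq:tail} they cause rejection with probability at most $n^{3/2-2(0.89)^2+o(1)}=o(1)$. All remaining coefficients are the same as under $H_0$. Hence $P_{H_1}\{\text{reject}\}\le P_{H_0}\{\text{reject}\}+o(1)$, and the sum of the error probabilities is at least $1-o(1)$.
\end{proof}

\subsection{Open Questions}

\noindent\emph{Can a better generator replace the bound on the norm?}

\noindent
Proposition \ref{prop:energy} uses a kink of $\psi$. We do not know whether Theorem \ref{thm:main} holds without \eqref{eq:energy} for some nonzero smooth, compactly supported shearlet.

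\medskip
\noindent\emph{How many elements does a growing norm require?}

\noindent
For Lipschitz, compactly supported $\psi$, one can take $h$ proportional to $\epsilon$ in Lemma \ref{lem:net}. For fixed $\eta$ and large $K$, the choice $\delta=\omega=\nu=h$ then gives $O(K^4n^2)$ elements. We do not know the best dependence on $K$.

\end{document}
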